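\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Tc}{\mathcal T_H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dn}{\tilde\partial_n}
\newcommand{\bo}[1]{\boldsymbol{#1}}

\begin{document}

\title[Accuracy and Schwarz methods]{Accuracy limits the contraction of non-overlapping additive and optimized Schwarz methods for symmetric discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schwarz methods are usually analyzed for one discretization at a time. Gander and Hajian obtained convergence rates for the hybridizable interior penalty (IPH) method, and we ask how much can be gained by changing the discretization. We consider $\eta-\Delta$, $\eta\ge1$, on a convex polygon with shape-regular subdomains of size $H$, and set $\theta=\min(\eta H,\sqrt\eta)$. For every symmetric positive definite scheme on a broken space with $L^2$ error at most $\ell^2\|u\|_{H^2}$, $\ell\le cH$, the non-overlapping additive Schwarz iteration has spectral radius at least $1-C\theta\ell$. If the scheme is hybridized, with a correspondingly accurate interface unknown, the optimized Schwarz method with one Robin parameter has one-step contraction factor at least $1-C\sqrt{\theta\ell}$. For stable local Neumann solvers we also bound the iteration count. When $\eta\le h^{-2}$, these bounds are attained with $\ell\simeq h/k$ by a variant of IPH of degree $k$ with penalty of order $k/h$ instead of $k^2/h$, whose error estimates are $hp$-optimal up to Sobolev order $\lceil\sqrt k\rceil+1$. In the same range of $\eta$, the exponents of $k$ in the contraction factors of Gander and Hajian are optimal among symmetric schemes that keep the full elementwise accuracy of degree $k$.
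\end{abstract}

\maketitle

\section{Introduction}

An implicit step of length $\tau\le1$ for the heat equation requires the solution of
\begin{equation}\label{eq:pde}
 Lu:=(\eta-\Delta)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \eta=\tau^{-1}.
\end{equation}
Gander and Hajian \cite{GH15,GH18} discretize this problem by the hybridizable interior penalty (IPH) method, with mesh size $h$ and degree $k$, and iterate on non-overlapping subdomains of size $H$. Put
\[
 \theta:=\min(\eta H,\sqrt\eta).
\]
For $\tau$ of order $1$, $H$ or $H^2$, their contraction factors can be written as
\begin{equation}\label{eq:GH}
 1-c\,\frac{\theta h}{k^2}\qquad\text{and}\qquad 1-c\,\frac{\sqrt{\theta h}}{k},
\end{equation}
for the additive Schwarz method (ASM) and the optimized Schwarz method (OSM) respectively. Their starting point is a conflict. In ASM the penalty $\mu\simeq k^2/h$ acts as a Robin parameter. The solver would prefer a much smaller value, but IPH is then no longer coercive.

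Is this conflict a property of IPH, or of every accurate discretization? The lower bounds known to us do not decide this, since they fix the discretization. See Qin, Shi and Xu \cite{QSX} and Xu and Qin \cite{XQ} for Robin iterations, and Brenner and Sung \cite{BrS} for substructuring. Fourier analysis \cite{G06} uses the continuous symbol up to a cut-off frequency. The upper bounds for non-overlapping ASM in \cite{FK,AHPS} use the standard penalty. Faster methods are obtained by changing the solver \cite{CXZ,CP,LZ}. Here we keep the two solvers and optimize over the discretization.

Our main results, Theorems \ref{thm:asm} and \ref{thm:osm}, derive lower bounds for the contraction factors from symmetry, positivity and an error estimate. They use no sparsity, inverse inequality or penalty structure. The dependence of \eqref{eq:GH} on $h$, $H$ and $\tau$ turns out to be forced by second order accuracy. The dependence on $k$ depends on what is demanded. Full elementwise accuracy of degree $k$ forces the exponents in \eqref{eq:GH}. An $L^2$ error of order $(h/k)^2$ only forces \eqref{eq:GH} with $\sqrt k$ in place of $k$, and Theorem \ref{thm:con} gives a scheme that attains this.

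In that scheme the normal derivative is replaced by an average over the element. Related devices reduce the spectral radius of high order methods for evolution problems \cite{KT,WH}, and a different averaging of discontinuous Galerkin methods appears in \cite{Iz}. Our kernel is a localized polynomial kernel of the type studied in \cite{PX}. The trade-off between accuracy and conditioning is in the spirit of \cite{PTK}.

Section \ref{sec:set} describes the schemes and the solvers. Section \ref{sec:low} contains the lower bounds and Section \ref{sec:con} the construction. Three technical estimates are proved in the appendix.

\section{Symmetric discretizations}\label{sec:set}

\subsection{Notation}
Let $\Omega\subset\mathbb R^2$ be a convex polygon and $\eta\ge1$. We write $(\cdot,\cdot)$ and $\ip\cdot\cdot$ for $L^2$ products on domains and on edges, and $\|\cdot\|$ for the $L^2$ norm. Sobolev norms and seminorms are $\|\cdot\|_s$ and $|\cdot|_s$, and $\|u\|_E^2:=\eta\|u\|^2+|u|_1^2$. All triangulations are conforming, shape-regular and quasi-uniform, and are indexed by their largest diameter. Polynomials of degree at most $q$ are denoted by $\mathbb P^q$.

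We use the following standard facts. By convexity, $\|u\|_2\le C\|\Delta u\|\le C\|Lu\|$ for solutions of \eqref{eq:pde}. On a triangle $K$ of diameter $h_K$,
\begin{equation}\label{eq:trace}
 \|v\|_{\partial K}^2\le C\big(h_K^{-1}\|v\|_K^2+\|v\|_K\|\nabla v\|_K\big).
\end{equation}
By Babu\v ska and Suri \cite{BS}, for $u\in H^s(K)$, $K\in\Th$ and $2\le s\le q+1$, there is $v\in\mathbb P^q$ with
\begin{equation}\label{eq:BS}
 |u-v|_{j,K}\le C_s(h/q)^{s-j}\|u\|_{s,K},\qquad j=0,1,2.
\end{equation}
For $u\in H^s(\Omega)\cap H^1_0(\Omega)$ they also give a piecewise $\mathbb P^q$ function $v\in H^1_0(\Omega)$ with $\|u-v\|_1\le C_s(h/q)^{s-1}\|u\|_s$.

\subsection{Domain decomposition setting}
The subdomains $\Omega_i$ are non-overlapping Lipschitz polygons of diameter at most $C_0H$. Each is a union of triangles of a coarse triangulation $\Tc$. Let $\Gamma_{ij}$ be the union of the edges shared by $\Omega_i$ and $\Omega_j$, and let $\Gamma_i:=\bigcup_j\Gamma_{ij}$ and $\Gamma:=\bigcup_i\Gamma_i$. Cross-points and floating subdomains are allowed. Whenever a fine mesh $\Th$ occurs, it refines $\Tc$.

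Let $\Gamma'$ be the union of the middle thirds of the coarse edges in $\Gamma$. We assume that $B(x_*,d)\subset\Omega$ for some $x_*\in\Gamma'$ and a fixed $d\le1$, and that $H\le d/8$. There is $c_0\in(0,1]$ such that every disc with center on $\Gamma'$ and radius at most $c_0H$ is cut by $\Gamma$ into two half-discs lying in different subdomains.

Constants $c,C$ may depend on $\Omega$, $C_0$, $d$, the mesh regularity, and the parameters $N$, $C_S$, $\varepsilon$, $\alpha$ below. They never depend on $\eta,H,h,k,q,\ell,m$, on the Robin parameter, or otherwise on the scheme.

\subsection{Primal and hybridized schemes}
A \emph{primal scheme} consists of finite dimensional spaces $V_i\subset L^2(\Omega_i)$ and a symmetric positive definite (s.p.d.) form $a$ on $V=\bigoplus V_i$. For $u\in H^2\cap H^1_0$, the discrete solution $u_h\in V$ satisfies $a(u_h,v)=(Lu,v)$ for all $v\in V$.

A \emph{hybridized scheme} has, in addition, finite dimensional spaces $\Lambda_{ij}=\Lambda_{ji}\subset L^2(\Gamma_{ij})$. Set $\Lambda_i=\bigoplus_j\Lambda_{ij}$ and $\Lambda=\bigoplus_{i<j}\Lambda_{ij}$. The scheme is given by s.p.d.\ forms $b_i$ on $V_i\times\Lambda_i$, and $(u_h,\lambda_h)\in V\times\Lambda$ solves
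\[
 \sum_ib_i\big((u_h,\lambda_h),(v,\varphi)\big)=(Lu,v)\qquad\forall(v,\varphi)\in V\times\Lambda.
\]
Eliminating $\lambda_h$ gives a primal scheme. We set $e(u):=\|u-u_h\|$ and $e_\Gamma(u):=\|u-\lambda_h\|_\Gamma$, with $e_\Gamma:=0$ for primal schemes.

\begin{definition}[Accuracy]
A scheme has \emph{resolution} $\ell$ if
\begin{equation}\label{eq:res}
 e(u)+\ell^{1/2}e_\Gamma(u)\le\ell^2\|u\|_2\qquad\forall u\in H^2\cap H^1_0.
\end{equation}
Fix an integer $N\ge1$. A scheme has \emph{accuracy of degree} $q$ on $\Th$ if
\begin{equation}\label{eq:deg}
 e(u)+h^{1/2}e_\Gamma(u)\le Nq^NE_q(u)\qquad\forall u\in H^2\cap H^1_0,
\end{equation}
where $E_q(u)^2:=\sum_{K\in\Th}\min_{v\in\mathbb P^q}\sum_{j=0}^2h^{2j}|u-v|_{j,K}^2$.
\end{definition}

Thus \eqref{eq:deg} asks for quasi-optimality up to a power of $q$. For $\eta\le h^{-2}$, IPH has resolution $Ch/k$ and accuracy of degree $k$; this is the case $q=k$ of Theorem \ref{thm:con}.

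\subsection{Schur complements and the Schwarz methods}
Let $A$ be the matrix of a primal scheme and $D$ its block diagonal part with respect to the $V_i$. ASM is the block Jacobi iteration, and $\rho_{\rm AS}$ denotes the spectral radius of $I-D^{-1}A$.

For a hybridized scheme define self-adjoint operators $S_i$ on $\Lambda_i$ and $S_\Gamma$ on $\Lambda$ by
\[
 \ip{S_i\varphi}{\varphi}:=\min_{v\in V_i}b_i\big((v,\varphi),(v,\varphi)\big),\qquad
 \ip{S_\Gamma\varphi}{\varphi}:=\sum_i\ip{S_i\varphi}{\varphi}.
\]
OSM with Robin parameter $p>0$ is the iteration of Lions \cite{Li}. Its errors satisfy
\begin{equation}\label{eq:osm}
 (p+S_i)\lambda_i^{(n)}=(p-S_j)\lambda_j^{(n-1)}\quad\text{on }\Gamma_{ij}.
\end{equation}
Let $S=\operatorname{diag}(S_i)$ act on $\prod_i\Lambda_i$, and let $\Pi$ exchange the two copies of each $\Lambda_{ij}$. The Robin data $(p+S)\lambda^{(n)}$ are propagated by
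\[
 T:=\Pi(p-S)(p+S)^{-1}.
\]
Since $\Pi$ is an $L^2$ isometry,
\begin{equation}\label{eq:normT}
 \|T\|=\max_{\sigma\in\operatorname{spec}S}\frac{|p-\sigma|}{p+\sigma}<1.
\end{equation}
For IPH, \eqref{eq:osm} is the algorithm of \cite{GH18} with $p=(2\gamma-1)\mu$, where $\gamma$ is the parameter optimized there. The operator $\mathcal R_i$ of that paper equals $(p+S_i)/(2\mu)$, so its contraction estimates are upper bounds for $\|T\|^2$.

\begin{definition}[Neumann stability]
For $g\in L^2(\Gamma_i)$ let $u_g$ be the weak solution of $Lu_g=0$ in $\Omega_i$, with $\partial_nu_g=g$ on $\Gamma_i$ and $u_g=0$ on the remaining edges. Let $Q_i$ be the $L^2$ projection onto $\Lambda_i$. A hybridized scheme is \emph{Neumann stable at scale} $\ell$ if, for all $i$ and $g$,
\begin{equation}\label{eq:neu}
 \ip{g}{S_i^{-1}Q_ig}\le C_S\big(\ip g{u_g}+\ell\|g\|_{\Gamma_i}^2\big).
\end{equation}
\end{definition}

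This is weaker than the error estimate $\|u_g-S_i^{-1}Q_ig\|_{\Gamma_i}\le\ell\|g\|_{\Gamma_i}$ for the local Neumann solver.

\section{Lower bounds for the Schwarz methods}\label{sec:low}

We address three questions.
\begin{enumerate}
\item Can an accurate scheme make ASM as fast as OSM?
\item How much can a coarse space of given dimension help ASM?
\item Can another hybridization improve the contraction factor of OSM?
\end{enumerate}
An \emph{additive preconditioner with $m$ coarse unknowns} is a matrix $P=P_1+P_0$, where $P_1$ is s.p.d.\ and block diagonal, and $P_0$ is symmetric positive semidefinite of rank at most $m$. This allows inexact local solvers and arbitrary coarse spaces. We write $\kappa$ for the ratio of the extreme eigenvalues, and set $\theta_m:=\theta+mH$.

\begin{theorem}[Additive Schwarz]\label{thm:asm}
Consider a primal scheme and an additive preconditioner $P$ with $m\ge0$ coarse unknowns.
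\begin{itemize}
\item[(a)] If the scheme has resolution $\ell\le H$, then
\[
 \rho_{\rm AS}\ge1-C\theta\ell,\qquad\kappa(PA)\ge\frac c{\theta_m\ell}.
\]
\item[(b)] There are constants $q_0$ and $c_1>0$ with the following property. If the scheme has accuracy of degree $q\ge q_0$, $\eta\le h^{-2}$ and $mhH\le c_1$, then
\[
 \rho_{\rm AS}\ge1-C\frac{\theta h}{q^2},\qquad\kappa(PA)\ge\frac{c\,q^2}{\theta_mh}.
\]
\end{itemize}
\end{theorem}

For fixed $H$ and $\eta$, a factor $1-c\sqrt h$ for ASM therefore forces a worst-case $L^2$ error of at least $ch\|u\|_2$. Also, for fixed $\eta$ and degree, the two-level bound $CH/h$ of \cite{FK} is optimal over all second order schemes and all coarse spaces of dimension $O(H^{-2})$.

\begin{theorem}[Optimized Schwarz]\label{thm:osm}
There is $c_2>0$ such that the following holds for every hybridized scheme and every $p>0$.
\begin{itemize}
\item[(a)] If the scheme has resolution $\ell\le c_2H$, then
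\[
 \kappa(S_\Gamma)\ge\frac c{\theta\ell},\qquad\|T\|\ge1-C\sqrt{\theta\ell}.
\]
\item[(b)] Let $0<\varepsilon\le\frac12$. If the scheme has accuracy of degree $q\ge q_0(\varepsilon)$ and $\eta\le h^{-2}$, then
\[
 \kappa(S_\Gamma)\ge\frac{c\,q^{2-2\varepsilon}}{\theta h},\qquad\|T\|\ge1-C\frac{\sqrt{\theta h}}{q^{1-\varepsilon}}.
\]
\item[(c)] If the scheme in {\rm(a)} is Neumann stable at scale $\ell$, then
\[
 \|T^n\|\ge1-Cn\sqrt{\theta\ell}\qquad\text{for all }n\ge1.
\]
Hence at least $c/\sqrt{\theta\ell}$ steps are needed to halve every error.
\end{itemize}
\end{theorem}

\begin{example}[Two subdomains]
Part (c) needs an assumption on the local solvers. Take two subdomains and $p$ below the spectrum of $S_\Gamma$. Add $\ip{(p-S_1)\lambda}\varphi$ to $b_1$ and subtract it from $b_2$. The discrete solution does not change. The new Schur complements $p$ and $S_\Gamma-p$ are positive definite, and $T^2=0$. This scheme hides an exact transmission operator in its local forms.
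\end{example}

\subsection{Slowly varying test functions}\label{sec:slow}
Both proofs use functions of bounded energy that are constant on a long part of the interface. Put $\beta(R):=R+R^2/H$.

\begin{lemma}\label{lem:count}
Let $x\in\Gamma'$, $B(x,R)\subset\Omega$ and $0<r\le R$. Then $\Gamma'\cap B(x,R)$ has length at least $c\beta(R)$, and it contains at least $c\beta(R)/\beta(r)$ points at mutual distances at least $6r$.
\end{lemma}

\begin{proof}
If $R\le4C_0H$, the segment of $\Gamma'$ through $x$ gives the length bound. Otherwise $B(x,R/2)$ meets at least $cR^2/H^2$ subdomains. Each of them lies in $B(x,R)$ and has a coarse edge in $\Gamma$, which again gives the bound.

A disc of radius $6r$ meets $O(1+r^2/H^2)$ coarse edges, each in length at most $\min(12r,H)$. It therefore covers at most length $C\beta(r)$ of $\Gamma'$. Such discs around a maximal $6r$-separated subset cover $\Gamma'\cap B(x,R)$, and the count follows.
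\end{proof}

Choose $R\le\min(\eta^{-1/2},d/4)$ maximal subject to $mH\beta(R)\le c'$, where $c'$ is a small constant. Then
\begin{equation}\label{eq:betaR}
 \beta(R)\ge c/\theta_m .
\end{equation}
Apply Lemma \ref{lem:count} to $B(x_*,d/4)$ with separation $6R$. For small $c'$ it gives at least $\max(1,2m)$ points. So there are $x_0,\dots,x_m\in\Gamma'$ for which the discs $B(x_l,3R)$ are disjoint and contained in $\Omega$.

In the cases (a) and (c) we may assume that $\theta_m\ell$ is smaller than any fixed constant, since otherwise the assertions are trivial. Then $\beta(R)\ge2\ell\ge\beta(\ell)$, so $R\ge\ell$. In the cases (b) we have $R\ge h$, because $\eta\le h^{-2}$ and $mH\beta(h)\le2c_1\le c'$ for small $c_1$.

Fix $W\in C_c^\infty(B(0,3))$ with $W=1$ on $B(0,2)$. For a unit vector $\xi\in\mathbb R^{m+1}$ let
\[
 w:=\sum_l\xi_lW\big((\cdot-x_l)/R\big).
\]
Then $\|w\|_E\le C$, $\|Lw\|\le C/R$ and $\|w\|_s\le C_sR^{1-s}$. From \eqref{eq:res}, or from \eqref{eq:deg} and \eqref{eq:BS} with $s=N+7$, we obtain
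\begin{equation}\label{eq:ew}
 \text{(a)}\ \ e(w)+\ell^{1/2}e_\Gamma(w)\le C\ell,\qquad
 \text{(b)}\ \ e(w)+h^{1/2}e_\Gamma(w)\le Chq^{-5}.
\end{equation}
In both cases the discrete solution has bounded energy:
\begin{equation}\label{eq:energy}
 (Lw,w_h)\le\|w\|_E^2+\|Lw\|\,e(w)\le C.
\end{equation}

\subsection{Analysis of ASM}
The idea is that cutting $w_h$ along $\Gamma$ must be expensive. We detect the cut with dipole loads, whose discrete energy is controlled by the error estimate.

\begin{proof}[Proof of Theorem \ref{thm:asm}]
Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $D^{-1}A$, so that $\rho_{\rm AS}\ge1-\sigma_1$. Let $\bar\sigma$ be the largest eigenvalue of $PA$. Then $A\le\bar\sigma P_1^{-1}$, and taking diagonal blocks gives $D\le\bar\sigma P_1^{-1}$. By interlacing, the smallest eigenvalue of $PA$ is at most the $(m+1)$st eigenvalue of $P_1A$, hence at most $\bar\sigma\sigma_{m+1}$. Thus $\kappa(PA)\ge1/\sigma_{m+1}$.

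Let $w_{h,i}$ be the component of $w_h$ in $V_i$, and $Y:=\sum_ia(w_{h,i},w_{h,i})$. We show that, for every unit vector $\xi$,
\begin{equation}\label{eq:goal}
 \text{(a)}\ \ Y\ge\frac c{\theta_m\ell},\qquad\text{(b)}\ \ Y\ge\frac{c\,q^2}{\theta_mh}.
\end{equation}
The linear map $\xi\mapsto w_h$ is then injective. The min-max principle and \eqref{eq:energy} bound $\sigma_{m+1}$ as required, and $m=0$ gives the statements on $\rho_{\rm AS}$.

Let $r=\ell$ in case (a) and $r=h$ in case (b). By Lemma \ref{lem:count} and \eqref{eq:betaR}, each set $\Gamma'\cap B(x_l,R)$ contains $6r$-separated points $y_{l1},\dots,y_{lJ}$, where $J\ge\max(1,c/(\theta_mr))$. Below we construct functions $z_{lj}\in H^2$, supported in $\overline B(y_{lj},r)$, and indices $i(l,j)$ such that
\begin{equation}\label{eq:flux}
 \int_{\Omega_{i(l,j)}}Lz_{lj}\ge c.
\end{equation}
Put $z^i:=\sum_{i(l,j)=i}\xi_lz_{lj}$. The supports are disjoint, and $w=\xi_l$ on the support of $z_{lj}$. Moreover $(Lz^i,v)=a(z^i_h,v)$ for $v\in V$. The Cauchy--Schwarz inequality, in $L^2$ and for $a$, yields
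\begin{equation}\label{eq:CS}
 cJ-\sqrt J\,e(w)\max_{l,j}\|Lz_{lj}\|\le\sum_i(Lz^i,w_{h,i})\le\sqrt{ZY},
\end{equation}
where
\[
 Z:=\sum_i(Lz^i,z^i_h)\le\sum_i\big(\|z^i\|_E^2+\|Lz^i\|\,e(z^i)\big).
\]

\emph{Case} (a). Fix a radial $\phi\ge0$ in $C_c^\infty(B(0,1))$ with integral one. Take Cartesian coordinates centered at $y_{lj}$ and scaled by $c_0\ell$, in which $\Gamma$ is the line $X_2=0$. Let $z_{lj}:=X_2\phi(X)$, and let $\Omega_{i(l,j)}$ be the subdomain on the side $X_2>0$. Since $z_{lj}\ge0$ there, Green's formula bounds the integral in \eqref{eq:flux} below by $\int\phi(X_1,0)\,dX_1>0$.

As $\eta\ell^2\le1$, scaling gives $\|z_{lj}\|_E\le C$ and $\|Lz_{lj}\|+\|z_{lj}\|_2\le C/\ell$. By \eqref{eq:res} we get $Z\le CJ$. By \eqref{eq:ew} the left side of \eqref{eq:CS} is at least $cJ-C\sqrt J$, and $J$ is large because $\theta_m\ell$ is small. Hence $Y\ge cJ$.

\emph{Case} (b). Choose a fine edge in $\Gamma$ containing $y_{lj}$, with adjacent triangles $K^\pm$. Let $ht$ be the signed distance to its line, positive in $K^+$. Let $\pi$ be the product of the four affine functions given by the barycentric coordinates of its two endpoints in $K^+$ and in $K^-$. With $n=\lfloor(q-7)/2\rfloor$, the Fej\'er kernel defines a polynomial $F$ of degree $n-1$ through
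\[
 F(\sin^2\vartheta)=\frac{\sin^2n\vartheta}{n^2\sin^2\vartheta}.
\]
Put $\psi(t):=tF(|t|)^2$. Let $z_{lj}:=\pi^2\psi(t)$ on $K^+\cup K^-$, and $z_{lj}:=0$ elsewhere. This is a $C^1$ piecewise polynomial of degree at most $2n+7\le q$. Therefore $E_q(z^i)=0$ and $e(z^i)=0$.

We have $z_{lj}\ge0$ on $K^+$, and its inward normal derivative on the common edge is $\pi^2/h$. This gives \eqref{eq:flux} for the subdomain containing $K^+$. On $[0,1]$,
\[
 0\le F\le\min\Big(1,\frac1{n^2t}\Big),\qquad|(tF)'|=\Big|\frac{\sin2n\vartheta}{n\sin2\vartheta}\Big|\le1.
\]
Hence $|\psi|\le F$, $|\psi'|=|2F(tF)'-F^2|\le3F$ and $\int_0^1F^2\le2n^{-2}$. Since $\eta h^2\le1$, we get $\|z_{lj}\|_E^2\le Cq^{-2}$, and so $Z\le CJq^{-2}$.

Markov's inequality gives $\|Lz_{lj}\|\le Cq^4/h$. By \eqref{eq:ew} the left side of \eqref{eq:CS} is at least $cJ-C\sqrt J/q$. For $q\ge q_0$ we conclude that $Y\ge cJq^2$. This proves \eqref{eq:goal}.
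\end{proof}

\begin{remark}
Part (a) uses the error estimate only for $w$ and the $z^i$. The same proof works if $e(u)\le\ell^s\|u\|_s$ is known just for $u\in C_c^\infty(\Omega)$ and one integer $s\ge2$. The constants then depend on $s$.
\end{remark}

\subsection{Analysis of OSM}
Two nearby loads on opposite sides of $\Gamma$ interact strongly, although the traces of their solutions are small in $L^2(\Gamma)$. In a hybridized scheme the whole interaction passes through $S_\Gamma$, which must therefore be large.

\begin{proof}[Proof of Theorem \ref{thm:osm}]
\emph{Step 1: the smallest eigenvalue.} Take $w$ from Section \ref{sec:slow} with $m=0$. Lemma \ref{lem:count} and \eqref{eq:betaR} give $\|w\|_\Gamma^2\ge c/\theta$. By \eqref{eq:ew} its discrete trace also satisfies $\|\lambda_h\|^2_\Gamma\ge c/\theta$. Here we use that $\theta\ell$ is small in (a), and that $\theta h\le1$ and $q$ is large in (b). Since $\ip{S_\Gamma\lambda_h}{\lambda_h}\le(Lw,w_h)\le C$,
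\begin{equation}\label{eq:smin}
 \sigma_{\min}(S_\Gamma)\le C\theta.
\end{equation}

\emph{Step 2: two interacting loads.} In case (a) let $M=2$ and $r=C_*\ell$, with a large constant $C_*$ fixed in Step 3. In case (b) let $M=N+3$ and $r=hq^{2\varepsilon-2}$. We may assume that $r/H$ and $\nu:=r\sqrt\eta$ are as small as needed. In (b) this holds for large $q$. In (a) we choose $c_2$ and the threshold for $\theta\ell$ after $C_*$, and use $\eta\ell^2\le\max(\theta\ell,\theta^2\ell^2)$.

Place the origin at an endpoint of the coarse edge through $x_*$, with this edge on the positive first axis. The origin is also a vertex of $\Th$, and $B(0,d/2)\subset\Omega$. Let $y^\pm=(1,\pm\delta)$, where $\delta\in(0,1)$ is a fixed number so small that the discs $B(ry^\pm,r\delta/2)$ lie in the two adjacent coarse triangles. Let $\phi^\pm$ be smooth, radial about $y^\pm$, of integral one and supported in $B(y^\pm,\delta/2)$. Define
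\[
 F^\pm:=(\pm\partial_2)^M\phi^\pm,\qquad f^\pm:=r^{-2}F^\pm(\cdot/r),\qquad U^\pm:=\Phi_\nu*F^\pm,
\]
where $\Phi_\nu(x)=K_0(\nu|x|)/2\pi$ is the fundamental solution of $\nu^2-\Delta$. For $j\ge1$ we have $|\nabla^j\Phi_\nu(x)|\le C_j|x|^{-j}$, uniformly in $\nu$. Moving all derivatives onto $\Phi_\nu$ when $|x|\ge4$, and one derivative otherwise, we get
\begin{equation}\label{eq:decay}
 |\nabla^jU^\pm(x)|\le C_j(1+|x|)^{-M-j},\qquad j\ge0.
\end{equation}
As $\nu\to0$, the derivatives of $\Phi_\nu$ converge to those of $-\frac1{2\pi}\log|x|$, locally uniformly away from $0$. By the mean value property,
\begin{equation}\label{eq:limit}
 \int U^+F^-=\iint\partial_2^{2M}\Phi_\nu(x-y)\phi^-(x)\phi^+(y)\,dx\,dy\ \longrightarrow\ \frac{(2M-1)!}{2\pi(2\delta)^{2M}}>0.
\end{equation}

Let $u^\pm$ solve \eqref{eq:pde} with loads $f^\pm$. Fix $\chi\in C_c^\infty(B(0,d/2))$ with $\chi=1$ on $B(0,d/4)$, and write
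\[
 u^\pm=\chi\,U^\pm(\cdot/r)+\tilde u^\pm .
\]
Every term of $L\tilde u^\pm$ contains a derivative of $\chi$, so $\|\tilde u^\pm\|_2\le Cr^M$ by \eqref{eq:decay}. It follows that $|u^\pm|_j\le Cr^{1-j}$ for $j\le2$. Using \eqref{eq:trace} on $\Tc$, and \eqref{eq:limit}, we obtain
\begin{equation}\label{eq:inter}
 \|f^\pm\|\le C/r,\qquad\|u^\pm\|_\Gamma^2\le Cr,\qquad(u^+,f^-)\ge c.
\end{equation}

\emph{Step 3: the scheme resolves these loads.} We claim that
\begin{equation}\label{eq:resolved}
 e(u^\pm)+r^{1/2}e_\Gamma(u^\pm)\le\delta'r
\end{equation}
for any prescribed constant $\delta'>0$. In case (a) the left side is at most $CC_*^{-3/2}r$ by \eqref{eq:res}, and we choose $C_*$ accordingly. In case (b) we have $hq^{-2}\le r\le h$, so for large $q$ it suffices to prove
\begin{equation}\label{eq:Eq}
 E_q(u^\pm)\le Chq^{-M}.
\end{equation}

Put $\varrho:=r/h\le1/q$. The function $\tilde u^\pm$ contributes at most $Cr^M\le Ch\varrho^M$. Triangles not containing the origin are at distance at least $ch$ from it. On them we approximate $\chi U^\pm(\cdot/r)$ by zero, with total error at most $Ch\varrho^M$ by \eqref{eq:decay}.

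There remain boundedly many triangles at the origin, on which $\chi=1$. Map such a triangle linearly onto the reference triangle in $[0,1]^2$. Our function becomes $\hat U(\hat x/\varrho)$, where $\hat U$ again satisfies \eqref{eq:decay}. By that estimate, every derivative of $(s_1,s_2)\mapsto\hat U(s_1^2,s_2^2)$ is bounded on $\mathbb R^2$. The substitution $\hat x_i=\sin^2\vartheta_i$ therefore gives an even $\pi$-periodic function of each $\vartheta_i$, whose derivatives of order $n$ are $O(\varrho^{-n/2})$.

Hence the Chebyshev coefficient of $\hat U(\cdot/\varrho)$ on $[0,1]^2$ with index $\bo j\ne0$ is at most $C_n(\sqrt\varrho\,|\bo j|)^{-n}$. The corresponding Chebyshev polynomial has $C^2$ norm $O(|\bo j|^4)$. For $n>6$, truncation at total degree $q$ leaves a $C^2$ error of at most
\[
 C_n\varrho^{-n/2}q^{6-n}=C_nq^{6-\varepsilon n}.
\]
Choosing $n\ge(M+6)/\varepsilon$ and scaling back proves \eqref{eq:Eq}.

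\emph{Step 4: the largest eigenvalue.} The discrete solution $(u_h^\pm,\lambda_h^\pm)$ is the sum of the minimal energy extension of $\lambda_h^\pm$ and a pair $(v^\pm,0)$, where $v^\pm$ is supported in the subdomain that carries $f^\pm$. These two subdomains differ, and minimal energy extensions are orthogonal to $V\times\{0\}$ for $\sum_ib_i$. Thus
\[
 (u_h^+,f^-)=\sum_ib_i\big((u_h^+,\lambda_h^+),(u_h^-,\lambda_h^-)\big)=\ip{S_\Gamma\lambda_h^+}{\lambda_h^-}.
\]
By \eqref{eq:inter} and \eqref{eq:resolved} the left side is at least $c$, while $\|\lambda_h^\pm\|_\Gamma^2\le Cr$. So $\sigma_{\max}(S_\Gamma)\ge c/r$, and \eqref{eq:smin} gives $\kappa(S_\Gamma)\ge c/(\theta r)$.

The Rayleigh quotients of $S_\Gamma/2$ are those of $S$ on single-valued functions, so $\kappa(S)\ge\kappa(S_\Gamma)$. By \eqref{eq:normT},
\[
 \|T\|\ge1-2\min\Big(\frac{\sigma_{\min}(S)}p,\frac p{\sigma_{\max}(S)}\Big)\ge1-\frac2{\sqrt{\kappa(S)}}.
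\]
This proves (a) and (b).

\emph{Step 5: powers of $T$.} The operators $\Pi_\pm:=(I\pm\Pi)/2$ are orthogonal projections. Let $\sigma_+$ and $\sigma_-$ be the smallest eigenvalues of $\Pi_+S\Pi_+$ and $\Pi_-S^{-1}\Pi_-$ on the ranges of $\Pi_+$ and $\Pi_-$. By \eqref{eq:smin}, $\sigma_+\le C\theta$.

To bound $\sigma_-$, let $x_*\in\Gamma_{ij}$ and $\zeta:=\phi((\cdot-x_*)/r)$, with $\phi$ as in the proof of Theorem \ref{thm:asm} and $r=C_*\ell$. Put $g:=\partial_1\zeta|_\Gamma$, so that $\|g\|_\Gamma^2=c/r$. By \eqref{eq:res},
\[
 \|g-Q_ig\|_{\Gamma_i}\le e_\Gamma(\partial_1\zeta)\le CC_*^{-3/2}r^{-1/2}\le\tfrac12\|g\|_\Gamma,
\]
provided $C_*$ was chosen large enough. For $v\in H^1(\Omega_i)$ we have
\[
 |\ip gv|=\Big|\int_{\Omega_i}\operatorname{curl}\zeta\cdot\nabla v\Big|\le C\|\nabla v\|_{\Omega_i}.
\]
Since $\ip g{u_g}$ is the energy of $u_g$, this implies $\ip g{u_g}\le C$. The same holds in $\Omega_j$. Let $y$ equal $Q_ig$ in $\Lambda_i$, $-Q_jg$ in $\Lambda_j$, and zero elsewhere. Then $y=\Pi_-y$, and \eqref{eq:neu} gives $\ip{S^{-1}y}y\le C\le Cr\|y\|^2$. Hence $\sigma_-\le C\ell$.

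For $G=(p+S)\varphi$ we have
\[
 (I-T)G=2p\,\Pi_-\varphi+2\,\Pi_+S\varphi,\qquad\|G\|\ge\max(p\|\varphi\|,\|S\varphi\|).
\]
If $\varphi$ is an eigenvector for $\sigma_+$, this gives $\|G-TG\|\le2(\sigma_+/p)\|G\|$. If $S\varphi$ is an eigenvector for $\sigma_-$, it gives $\|G-TG\|\le2p\sigma_-\|G\|$. One of the two factors is at most $2\sqrt{\sigma_+\sigma_-}\le C\sqrt{\theta\ell}$. Since $\|T\|\le1$, we have $\|G-T^nG\|\le n\|G-TG\|$, and (c) follows.
\end{proof}

\section{Schemes that attain the bounds}\label{sec:con}

\subsection{IPH with an averaged flux}
In this section $1\le\eta\le h^{-2}$, and $q$ is an integer with $\sqrt k\le q\le k$. Fix a smooth function $\varsigma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With the Legendre polynomials $\mathcal L_j$, set
\[
 \omega(t):=\sum_{j\ge0}\varsigma(j/q)(2j+1)\mathcal L_j(1-2t).
\]
By orthogonality, $\int_0^1\omega v=v(0)$ for $v\in\mathbb P^q$. For $K\in\Th$ with barycenter $x_K$ and outer normal $\bo n$, define
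\[
 \dn v(x):=\int_0^1\omega(t)\,\bo n(x)\cdot(\nabla v)\big(x+\tfrac t2(x_K-x)\big)\,dt,\qquad x\in\partial K.
\]
On each edge $\dn$ maps $\mathbb P^k$ into $\mathbb P^{k-1}$, and $\dn=\partial_n$ on $\mathbb P^q$. We prove in the appendix that, for integers $2\le s\le q+1$,
\begin{equation}\label{eq:avg}
 \|\dn v\|_{\partial K}^2\le C_D\frac{q^2}h|v|_{1,K}^2,\qquad
 \|\partial_nv-\dn v\|_{\partial K}\le C_s\Big(\frac h{q^2}\Big)^{s-3/2}|v|_{s,K},
\end{equation}
for all $v$ in $H^1(K)$ and $H^s(K)$ respectively.

Fix $\alpha\ge\max(1,4C_D)$ and let $\mu:=\alpha q^2/h$. Consider pairs $\bo v=(v,\varphi)$, where $v$ is piecewise $H^1$ and $\varphi$ is a single-valued $L^2$ function on the edges that vanishes on $\partial\Omega$. For $\bo u=(u,\lambda)$ define
\begin{align*}
 b_K(\bo u,\bo v):={}&\eta(u,v)_K+(\nabla u,\nabla v)_K+\mu\ip{u-\lambda}{v-\varphi}_{\partial K}\\
 &-\ip{\dn u}{v-\varphi}_{\partial K}-\ip{\dn v}{u-\lambda}_{\partial K},\\
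 \tn{\bo v}_K^2:={}&\eta\|v\|_K^2+\|\nabla v\|_K^2+\mu\|v-\varphi\|_{\partial K}^2 .
\end{align*}
We write $b$ and $\tn\cdot^2$ for the sums over $K$. By \eqref{eq:avg},
\begin{equation}\label{eq:coer}
 \tfrac12\tn{\bo v}_K^2\le b_K(\bo v,\bo v)\le\tfrac32\tn{\bo v}_K^2.
\end{equation}
The scheme $\mathrm{IPH}_q$ is the Galerkin method for $b$ with polynomials of degree $k$ on elements and edges. Summing over $K\subset\Omega_i$ and eliminating the edge unknowns inside $\Omega_i$ gives s.p.d.\ forms $b_i$, so this is a hybridized scheme. It has the unknowns and the stencil of IPH, and for $q=k$ it is IPH.

\begin{theorem}[Accuracy and convergence]\label{thm:con}
Let $1\le\eta\le h^{-2}$ and $\sqrt k\le q\le k$.
\begin{itemize}
\item[(a)] For integers $2\le s\le q+1$ and $u\in H^s\cap H^1_0$, the error $\bo e=(u-u_h,u-\lambda_h)$ of $\mathrm{IPH}_q$ satisfies
\[
 \tn{\bo e}\le C_s(h/k)^{s-1}\|u\|_s,\qquad\|u-u_h\|\le C_s(h/k)^s\|u\|_s.
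\]
The scheme has resolution $Ch/k$ and accuracy of degree $q$, and it is Neumann stable at scale $h/k$, with uniform constants $N$ and $C_S$.
\item[(b)] With $p=\sqrt{\theta\mu}$, that is $\gamma=\frac12(1+\sqrt{\theta/\mu})$,
\[
 \rho_{\rm AS}\le1-c\,\frac{\theta h}{q^2},\qquad\|T\|\le1-c\,\frac{\sqrt{\theta h}}q.
\]
\end{itemize}
\end{theorem}

Combining this with Theorems \ref{thm:asm} and \ref{thm:osm} gives the following.

\begin{corollary}[Best possible factors]
Let $1\le\eta\le h^{-2}$.
\begin{itemize}
\item[(a)] Let $\ell=Ch/k$ be as in Theorem \ref{thm:con}, and assume $\ell\le\min(1,c_2)H$. Among schemes of resolution $\ell$, the largest values of $1-\rho_{\rm AS}$ and $1-\|T\|$ have exact orders $\theta h/k$ and $\sqrt{\theta h/k}$. Both orders are attained by $\mathrm{IPH}_q$ with $q=\lceil\sqrt k\rceil$.
\item[(b)] Let $N$ be fixed and sufficiently large, and let $k\ge q_0(\varepsilon)$. Among schemes with accuracy of degree $k$, IPH maximizes $1-\rho_{\rm AS}$ up to a constant factor, and $1-\|T\|$ up to a factor $Ck^\varepsilon$.
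\end{itemize}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:con}]
(a) Identify $u\in H^1_0$ with the pair $\bo u$ formed with its trace. For $u\in H^2\cap H_0^1$ and any pair $\bo v$, integration by parts gives
\begin{equation}\label{eq:green}
 b(\bo u,\bo v)=(Lu,v)+\sum_K\ip{\partial_nu-\dn u}{v-\varphi}_{\partial K}.
\end{equation}
The sum is bounded by $\epsilon(u)\tn{\bo v}$, where $\epsilon(u)^2:=\mu^{-1}\sum_K\|\partial_nu-\dn u\|^2_{\partial K}$. By \eqref{eq:avg} and $q^2\ge k$ we have $\epsilon(u)\le C_s(h/k)^{s-1}|u|_s$. From \eqref{eq:coer} and \eqref{eq:green},
\begin{equation}\label{eq:strang}
 \tn{\bo e}\le C\big(\tn{\bo u-\bo v}+\epsilon(u)\big)\qquad\text{for all discrete }\bo v.
\end{equation}
Let $u_c$ be the conforming Ritz projection of degree $k$ for the Laplacian. By \cite{BS} and duality,
\[
 \|u-u_c\|+(h/k)|u-u_c|_1\le C_s(h/k)^s\|u\|_s.
\]
The penalty term vanishes for $\bo u-\bo u_c$, and $\eta\le h^{-2}$. So $\bo v=\bo u_c$ gives the energy estimate.

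Let $z\in H^2\cap H^1_0$ solve $Lz=u-u_h$. By \eqref{eq:green}, $b(\bo e,\bo z_c)=0$. Applying \eqref{eq:green} to $z$ then yields
\[
 e(u)^2\le|b(\bo z-\bo z_c,\bo e)|+\epsilon(z)\tn{\bo e}\le C(h/k)\,e(u)\,\tn{\bo e}.
\]
Together with \eqref{eq:trace} and $\mu\ge k/h$, this gives
\begin{equation}\label{eq:dual}
 e(u)+(h/k)^{1/2}e_\Gamma(u)\le C(h/k)\tn{\bo e}.
\end{equation}
The $L^2$ estimate and the resolution follow.

Next let $v$ be the piecewise polynomial attaining $E_q(u)$. On each interior edge let $\varphi$ be one of its two traces. By \eqref{eq:trace}, $\tn{\bo u-\bo v}\le Cqh^{-1}E_q(u)$. By \eqref{eq:avg} with $s=2$, $\epsilon(u)=\epsilon(u-v)\le Ch^{-1}E_q(u)$. Now \eqref{eq:strang} and \eqref{eq:dual} give \eqref{eq:deg}. Neumann stability is proved in the appendix.

(b) Extending $\varphi\in\Lambda_i$ by zero shows that $S_i\le\mu$. The appendix shows that
\begin{equation}\label{eq:Slow}
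 S_i\ge c\,\theta .
\end{equation}
Since $\theta\le h^{-1}\le\mu$, the bound for $\|T\|$ follows from \eqref{eq:normT}.

For ASM we use its equivalence with $p=\mu$, observed for IPH in \cite{GH15}. With $B_iv:=(\mu v-\dn v)|_{\Gamma_i}\in\Lambda_i$, the local form has the structure
\[
 b_i\big((v,\varphi),(v,\varphi)\big)=(A_iv,v)-2\ip{B_iv}\varphi+\mu\|\varphi\|^2_{\Gamma_i},
\]
so $S_i=\mu-B_iA_i^{-1}B_i^*$. A block Jacobi step for the homogeneous primal problem reads
\[
 A_iu_i^{(n)}=B_i^*\lambda_i^{(n)},\qquad2\mu\lambda_i^{(n)}:=B_iu_i^{(n)}+B_ju_j^{(n-1)}\ \text{ on }\Gamma_{ij}.
\]
Hence $B_iu_i^{(n)}=(\mu-S_i)\lambda_i^{(n)}$, and \eqref{eq:osm} holds with $p=\mu$ for $n\ge2$. By \eqref{eq:normT}, $\rho_{\rm AS}\le(\mu-c\theta)/(\mu+c\theta)$.
\end{proof}

\subsection{Comparison with the earlier rates and experiments}
For the three time-steps considered in \cite{GH18}, the optimized gaps $1-\|T\|$ are, up to constants, as follows.
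\[
\begin{array}{l|ccc}
 &\tau\simeq1&\tau\simeq H&\tau\simeq H^2\\ \hline
 \text{IPH, estimate of \cite{GH18}}&\sqrt{hH}/k&\sqrt h/k&\sqrt{h/H}/k\\
 \mathrm{IPH}_q,\ q=\lceil\sqrt k\rceil&\sqrt{hH/k}&\sqrt{h/k}&\sqrt{h/(Hk)}
\end{array}
\]
We have not run new computations. For fixed $H$ and $k$, Theorems \ref{thm:asm} and \ref{thm:con} give $1-\rho_{\rm AS}\simeq h$, $\sqrt h$ and $1$ for $\eta=1$, $h^{-1}$ and $h^{-2}$. These are the three orders observed in \cite[Section 4]{GH18}.

\section{Conclusion}

Within the class of symmetric schemes, the dependence of the contraction factors of \cite{GH18} on $h$, $H$ and $\tau$ is a consequence of accuracy alone. The dependence on $k$ can be reduced by a square root while keeping resolution $h/k$, and no further. Any reduction of its exponent requires giving up the full elementwise accuracy of degree $k$.

We do not know the exact size of the factor $k^\varepsilon$ left for OSM in the latter class. Our bounds do not cover nonsymmetric schemes, other transmission operators, or Krylov acceleration of OSM.

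\appendix
\section{Proofs of three estimates}

\subsection*{Proof of \eqref{eq:avg}}
We first show that
\begin{equation}\label{eq:moment}
 \|t^n\omega\|_{L^2(0,1)}\le C_nq^{1-2n},\qquad n\ge0.
\end{equation}
The series $\sum_jc(j)(2j+1)\mathcal L_j(1-2t)$ has squared norm $\sum_j(2j+1)c(j)^2$. This settles $n=0$, and hence also the case $q<2n$. By the three-term recurrence, multiplication by $t$ replaces $c$ by
\[
 (\mathcal Mc)(x)=-\frac{c(x+1)-2c(x)+c(x-1)}4-\frac{c(x+1)-c(x-1)}{4(2x+1)}.
\]
Let $c=\varsigma(\cdot/q)$ and $q\ge2n$. By induction on $l=1,\dots,n$, the function $\mathcal M^lc$ is supported in $[q-l,2q+l]\subset[q/2,3q]$, and its $i$th derivative is $O(q^{-2l-i})$ for every $i\ge0$. Summing over $j$ gives \eqref{eq:moment}.

The map $(x,t)\mapsto x+\frac t2(x_K-x)$ from $\partial K\times(0,1)$ to $K$ is injective, with Jacobian at least $ch$. The Cauchy--Schwarz inequality and \eqref{eq:moment} with $n=0$ give the first estimate in \eqref{eq:avg}.

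For the second we may assume that $v$ is smooth. Let $n=s-1$ and $g(t)=\bo n\cdot(\nabla v)(x+\frac t2(x_K-x))$. Let $g_0$ be the Taylor polynomial of $g$ of degree $n-1$ at $0$. Then $|g-g_0|(t)\le t^{n-1}\int_0^t|g^{(n)}|$, and Hardy's inequality gives
\[
 |\dn v-\partial_nv|(x)=\Big|\int_0^1\omega\,(g-g_0)\Big|\le2\|t^n\omega\|_{L^2(0,1)}\|g^{(n)}\|_{L^2(0,1)}.
\]
Squaring and integrating over $\partial K$ yields the bound $C_sq^{2-4n}h^{2n-1}|v|_{s,K}^2$, as required. \qed

\subsection*{Proof of \eqref{eq:Slow}}
Let $Q\in\Tc$ have barycenter $x_Q$, and put $X^2=\sum_{K\subset Q}\tn{\bo v}_K^2$. Apply the divergence theorem to $v^2(x-x_Q)/H$ on each $K\subset Q$. Writing $[v]$ for the jumps on the edges inside $Q$, we get
\[
 c\|v\|_{\partial Q}^2\le H^{-1}\|v\|_Q^2+\|v\|_Q\|\nabla v\|_Q+\|[v]\|\Big(\sum_{K\subset Q}\|v\|_{\partial K}^2\Big)^{1/2}.
\]
Here $\|v\|_Q\le\eta^{-1/2}X$ and $\|[v]\|\le Ch^{1/2}X$. By \eqref{eq:trace} and $\eta h^2\le1$, the last sum is at most $CX^2/(h\eta)$. Thus
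\[
 \|v\|^2_{\partial Q}\le C\big((\eta H)^{-1}+\eta^{-1/2}\big)X^2\le CX^2/\theta.
\]
Also $\|v-\varphi\|_{\partial Q}^2\le X^2/\mu\le X^2/\theta$. Sum over $Q\subset\Omega_i$ and use \eqref{eq:coer}. \qed

\subsection*{Proof of Neumann stability}
Let $\ell=h/k$ and $\varphi=S_i^{-1}Q_ig$. Let $\bo v$ be the minimal energy extension of $\varphi$ to $\Omega_i$, and $X^2=\sum_{K\subset\Omega_i}\tn{\bo v}_K^2$. Then $X^2\le2\ip g\varphi$.

Divide each $K\subset\Omega_i$ uniformly into $k^2$ similar triangles, and let $\bar v$ be the piecewise mean of $v$ on this mesh. The Poincar\'e inequality, \eqref{eq:trace} and $\mu\ge1/\ell$ give
\[
 \ell^{-2}\|v-\bar v\|^2+\ell^{-1}\|[\bar v]\|^2\le CX^2.
\]
The jumps are taken over the edges inside $\Omega_i$ and those on $\partial\Omega$. Nodal averaging \cite{KP} produces a continuous piecewise linear function $z$ on $\Omega_i$, vanishing on the edges in $\partial\Omega$, with
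\[
 \ell^{-2}\|z-\bar v\|^2+\|\nabla z\|^2\le C\ell^{-1}\|[\bar v]\|^2.
\]
Using \eqref{eq:trace} again and $\eta\ell^2\le1$, we obtain $\|z\|_{E,\Omega_i}^2+\ell^{-1}\|\varphi-z\|_{\Gamma_i}^2\le CX^2$. Since $|\ip gz|\le\ip g{u_g}^{1/2}\|z\|_{E,\Omega_i}$,
\[
 \ip g\varphi=\ip gz+\ip g{\varphi-z}\le C\big(\ip g{u_g}+\ell\|g\|_{\Gamma_i}^2\big)^{1/2}X.
\]
Together with $X^2\le2\ip g\varphi$ this proves \eqref{eq:neu}. \qed

\end{document}
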